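\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\title[Controllability of fractional diffusion systems]
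{Approximate controllability for fractional diffusion systems with rationally
independent orders by one Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ diffusion equations with Caputo derivatives of orders
$\alpha_1,\dots,\alpha_N\in(0,1]$, symmetric elliptic parts and bounded
couplings of order zero. The coefficients do not depend on time, and one scalar
Dirichlet control acts on an arbitrary nonempty open part of the boundary.
For rationally independent orders, we prove that the system is approximately
controllable if and only if every equation is accessible from the control in the
graph of the couplings. No condition on the sign, size or support of the
couplings is needed. Examples show that a single integer relation among the
orders can invalidate this criterion. For arbitrary orders, including classical
parabolic systems, we prove the criterion for almost all diffusion constants,
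provided that the elliptic operators of the indirectly controlled equations have
simple eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

Throughout, $\Omega\subset\R^d$ is a bounded connected open set whose boundary
$\Gamma$ is of class $C^2$, and $\Gamma_0$ is a nonempty relatively open part of
$\Gamma$. We study the system
\begin{equation}\label{eq:sys}
\begin{cases}
\displaystyle\partial_t^{\alpha_j}u_j+\sL_ju_j+\sum_{k=1}^Nc_{jk}(x)u_k=0
 &\text{in}\quad\Omega\times(0,T),\\
u_j=b_jg&\text{on}\quad\Gamma\times(0,T),\\
u_j(\cdot,0)=u^0_j&\text{in}\quad\Omega,
\end{cases}
\end{equation}
where $j=1,\dots,N$. The state is $u=(u_1,\dots,u_N)$, and the only control is
the scalar function $g$, supported in $\Gamma_0\times(0,T)$. The vector
$b\in\R^N$ is given. For instance, $b=(1,0,\dots,0)$ means that only the first
component is acted on. The $\sL_j$ are symmetric elliptic operators which may
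differ from one equation to another. For $0<\beta<1$,
\[
\partial_t^{\beta}h(t)=\frac1{\Gamma(1-\beta)}\int_0^t(t-\tau)^{-\beta}h'(\tau)\,d\tau
\]
is the Caputo derivative, and $\partial_t^1=\partial_t$.

Fractional time derivatives describe particles whose motion is interrupted by
long trapping times; see Metzler and Klafter \cite{MK}. System \eqref{eq:sys}
models several interacting species, each with its own order. Li, Huang and Liu
\cite{LHL} established its well-posedness for $g=0$. They asked how much can be
learned from a single component, and recovered the orders from one component
when the couplings are cooperative. Other inverse problems for coupled systems
are treated in \cite{BL}, \cite{FLL} and, for two equations of the same order, in
\cite{Ja}.

We ask when one control can steer all the components. System \eqref{eq:sys} is
called \emph{approximately controllable} at time $T$ if, for every initial state,
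the final states $u(\cdot,T)$ are dense in $L^2(\Omega)^N$. For a single equation
this property was proved by Fujishiro \cite{Fu}, whose paper is our starting
point, and by Fujishiro and Yamamoto \cite{FY} for interior controls. Later work
covers exterior controls for nonlocal operators \cite{Wa} and the corresponding
uniqueness problem for nonsymmetric operators \cite{JLPY}. Density is the natural
aim, since null controllability meets obstructions already for one fractional
equation \cite{LZ}, \cite{CEM}.

For parabolic systems, where all the orders equal one, the question is known to
be delicate; see the survey \cite{ABGT}. Fern\'andez-Cara, Gonz\'alez-Burgos and
de Teresa \cite{FGT} showed that resonances between eigenvalues obstruct boundary
controllability even for constant couplings on an interval. For variable
couplings, Olive \cite{Ol} obtained criteria for cascade systems on an interval
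which involve integrals of the coupling against the eigenfunctions. Results for
variable couplings in several dimensions typically use a special structure
together with a sign condition \cite{KT}, geometric conditions \cite{AL}, or
couplings that are active in an interior control region \cite{DL}. We know of no
earlier controllability criterion for \eqref{eq:sys} with different orders and
general couplings.

Our main theorem says that none of these restrictions is needed when
$\alpha_1,\dots,\alpha_N$ are linearly independent over $\mathbb{Q}$. In that
case the system is approximately controllable exactly when each equation is linked
to the control by a chain of couplings that are not identically zero. The
couplings may be arbitrary bounded functions of $x$. They may change sign, form
feedback loops, and have disjoint supports far from $\Gamma_0$. The statement
resembles Lin's structural controllability theorem \cite{Lin}, but that theorem
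concerns generic values of the coefficients, whereas ours holds for all of them.
The method also gives a generic theorem for arbitrary orders, and so for
parabolic systems. If the elliptic operators of the equations with $b_j=0$ have
simple eigenvalues, then the same criterion holds for almost all diffusion
constants.

The proof starts from a step in \cite[Proposition 5.2]{Fu}, where the power
$p^{\alpha}$ of the Laplace variable is treated as a new complex variable.
Rationally independent powers $p^{\alpha_1},\dots,p^{\alpha_N}$ can be treated as
$N$ independent variables. (A related separation of fractional powers of elliptic
operators is known as the entanglement principle; see \cite{LL} and its
references.) Sending all but one of these variables to infinity leaves a scalar
elliptic operator with a small perturbation. The perturbation is nonlocal and not
symmetric, so elliptic unique continuation does not apply to it. Smallness alone
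does not exclude unobservable eigenvalues that move to infinity as the
perturbation tends to zero. The main step, Proposition \ref{prop:escape}, shows
that an analytic family of such eigenvalues cannot escape in this way.

Section \ref{sec:main} contains the precise statements. Section \ref{sec:rep}
constructs the solution and derives the duality identity. Section
\ref{sec:hidden} treats unobservable eigenvalues in an abstract setting, and
Section \ref{sec:dual} proves unique continuation for the dual system. The
theorems are proved in Section \ref{sec:proof}. The appendix states the classical
results that we use.

\section{Main results}\label{sec:main}

We assume that $\alpha=(\alpha_1,\dots,\alpha_N)\in(0,1]^N$ and that
\[
\sL_jw=-\dv(a_j(x)\nabla w)+q_j(x)w,
\]
where $a_j\in C^1(\overline\Omega;\R^{d\times d})$ is symmetric and positive
definite on $\overline\Omega$, and $0\le q_j\in L^\infty(\Omega)$. The only
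assumption on the couplings is
\[
\cC=(c_{jk})\in L^\infty(\Omega;\R^{N\times N}).
\]
Let $L_j$ be the realization of $\sL_j$ with domain
$H^2(\Omega)\cap H^1_0(\Omega)$. It is positive and self-adjoint, and by Weyl's
estimate $L_j^{-1}$ belongs to the Schatten class $\mathfrak S_q$ for $q>d/2$. We
write $\partial_{\nu_j}=\nu\cdot a_j\nabla$, where $\nu$ is the exterior unit
normal.

Put $H=L^2(\Omega)^N$ and $L=\diag(L_1,\dots,L_N)$. The scalar products of $H$
and $L^2(\Gamma_0)$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. States
and controls are real, and the spaces are complexified in spectral arguments. The
controls belong to $C_0^\infty(\Gamma_0\times(0,T))$, by which we mean the
restrictions to $\Gamma\times\R$ of smooth functions, with compact support in
$\Gamma_0\times(0,T)$. The solution of \eqref{eq:sys} is defined in Section
\ref{sec:rep}. We set
\[
\cR_T=\{u(\cdot,T);\ u^0=0,\ g\in C_0^\infty(\Gamma_0\times(0,T))\}.
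\]
By linearity, approximate controllability at time $T$ is equivalent to
$\overline{\cR_T}=H$.

\begin{df}
A \emph{path} to the index $j$ is a sequence of indices $(i_0,\dots,i_r)$,
$r\ge0$, such that $b_{i_0}\ne0$, $i_r=j$, and $c_{i_li_{l-1}}$ is a nonzero
element of $L^\infty(\Omega)$ for $1\le l\le r$. The index $j$ is
\emph{accessible} if there is a path to it.
\end{df}

\begin{thm}\label{thm:main}
Suppose that $\alpha_1,\dots,\alpha_N$ are linearly independent over
$\mathbb{Q}$. Then, for every $T>0$,
\[
\overline{\cR_T}=\{y\in H;\ y_j=0\text{ whenever $j$ is not accessible}\}.
\]
In particular, \eqref{eq:sys} is approximately controllable if and only if every
index is accessible.
\end{thm}

For $N=1$ the hypothesis is automatic and we recover \cite[Theorem 2.1]{Fu}. For
$N=2$ it says that $\alpha_1/\alpha_2$ is irrational. One of the equations may be
a classical diffusion equation.

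Orders are known in practice only approximately. The next theorem shows that, for
a given target and accuracy, it is enough to avoid finitely many hyperplanes. We
write $|k|=|k_1|+\dots+|k_N|$.

\begin{thm}\label{thm:height}
Suppose that every index is accessible, and let $u^1\in H$ and $\eps>0$. There is
$M\in\N$, independent of $\alpha$ and $T$, with the following property. If
$k\cdot\alpha\ne0$ for all $k\in\Z^N$ with $0<|k|\le M$, then
$\dist(u^1,\cR_T)<\eps$ for every $T>0$.
\end{thm}

For arbitrary orders we have the following generic result. The couplings are
fixed, and only $N$ real constants vary.

\begin{thm}\label{thm:generic}
Suppose that every index is accessible, and that all the eigenvalues of $L_j$ are
simple for each $j$ with $b_j=0$. Then there is a set $\cN\subset(0,\infty)^N$ of
Lebesgue measure zero such that, for $\kappa\in(0,\infty)^N\setminus\cN$, system
\eqref{eq:sys} with $\sL_j$ replaced by $\kappa_j\sL_j$ is approximately
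controllable for every $\alpha\in(0,1]^N$ and every $T>0$.
\end{thm}

This includes the parabolic case $\alpha=(1,\dots,1)$. The assumption on the
eigenvalues always holds if $d=1$.

Finally, in Theorem \ref{thm:main} it is not enough that the orders be distinct,
or even that any $N-1$ of them be rationally independent.

\begin{thm}\label{thm:counter}
Let $\Gamma_0=\Gamma$ and $\sL_j=-\Delta$ for all $j$. In each of the following
cases there is a smooth matrix $\cC$ for which every index is accessible, but
\eqref{eq:sys} is not approximately controllable at any time:
\begin{enumerate}
\item[(a)] $N=2$, $b=(1,0)$, and $\alpha_2=m\alpha_1$ for a positive integer $m$;
\item[(b)] $N\ge3$, $b=(1,0,\dots,0,1)$, and
$\alpha_N=\alpha_1+\dots+\alpha_{N-1}$.
\end{enumerate}
\end{thm}

We do not determine whether every rationally dependent vector $\alpha$ admits such
an example.

\section{Representation of the solution}\label{sec:rep}

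We identify $z\in\C^N$ with the matrix $\diag(z_1,\dots,z_N)$, and write
$p^\alpha=(p^{\alpha_1},\dots,p^{\alpha_N})$ and
$\sL=\diag(\sL_1,\dots,\sL_N)$. The control is extended by zero for $t\ge T$, and
a hat denotes the Laplace transform in $t$.

\begin{df}
A \emph{solution} of \eqref{eq:sys} is a continuous, exponentially bounded
function $u:(0,\infty)\to H$ such that, for all large real $p$, we have
$\widehat u(p)\in H^2(\Omega)^N$ and
\begin{equation}\label{eq:lap}
(p^\alpha+\sL+\cC)\widehat u=p^{-1}p^{\alpha}u^0\quad\text{in }\Omega,
\qquad \widehat u=b\,\widehat g\quad\text{on }\Gamma.
\end{equation}
\end{df}

This is the Laplace transform formulation of the solutions used in \cite{Fu} and
\cite{LHL}. The dual problem involves the operators
\[
P(z)=z+L+\cC^{\mathsf T}:\D(L)\to H,\qquad
Bv=\sum_{j=1}^Nb_j\,\partial_{\nu_j}v_j\big|_{\Gamma_0}.
\]
Thus $(P(z)v)_j=(z_j+L_j)v_j+\sum_kc_{kj}v_k$. By interpolation,
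$\D(L^{7/8})\subset H^{7/4}(\Omega)^N$, so $B$ is bounded from $\D(L^{7/8})$ to
$L^2(\Gamma_0)$.

\begin{prop}\label{prop:sol}
For $u^0\in H$ and $g\in C_0^\infty(\Gamma_0\times(0,T))$, system \eqref{eq:sys}
has exactly one solution. There is also a real analytic function
$W:(0,\infty)\to\cL(H,\D(L^{7/8}))$, with $\|W(t)\|\le Ct^{\beta-1}e^{Ct}$ for
some $C,\beta>0$, such that $\widehat W(p)=P(p^\alpha)^{-1}$ for large $p$. If
$u^0=0$, then
\begin{equation}\label{eq:duality}
(u(T),f)+\int_0^T\langle g(t),BW(T-t)f\rangle\,dt=0,\qquad f\in H.
\end{equation}
\end{prop}

\begin{proof}[\bf Proof]
{\bf Step 1.}
Let $a=\min_j\alpha_j$ and $\Sigma=\{p;\ |p|\ge\rho,\ |\arg p|\le3\pi/4\}$, where
$\rho\ge1$. For $p\in\Sigma$ and $\mu>0$ we have
$|p|^{\alpha_j}+\mu\le C|p^{\alpha_j}+\mu|$. If $\rho$ is large, the spectral
theorem and a Neumann series therefore give, for $p\in\Sigma$ and
$0\le\theta\le1$,
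\begin{gather*}
\|L^\theta(p^\alpha+L+\cC)^{-1}\|+\|L^\theta P(p^\alpha)^{-1}\|
\le C|p|^{-a(1-\theta)},\\
\|(p^\alpha+L+\cC)^{-1}p^\alpha\|\le C.
\end{gather*}
We use the usual inversion formula. If $\Phi$ is holomorphic on $\Sigma$ and
$\|\Phi(p)\|\le C|p|^{-\beta}$ with $\beta>0$, then
$(2\pi i)^{-1}\int_{\partial\Sigma}e^{pt}\Phi(p)\,dp$ is real analytic in $t>0$.
Moving the circular part of the contour to the radius $\max(\rho,1/t)$ shows that
it is bounded by $Ct^{\beta-1}e^{2\rho t}$. By Cauchy's formula its Laplace
transform is $\Phi(p)$ for $p>2\rho$. Let $E$, $S$ and $W$ be obtained in this
way from
\[
(p^\alpha+L+\cC)^{-1},\qquad p^{-1}(p^\alpha+L+\cC)^{-1}p^\alpha,\qquad
P(p^\alpha)^{-1},
\]
respectively. Then $W$ has the stated regularity, with $\beta=a/8$.

\noindent{\bf Step 2.}
Let $\Lambda g(t)\in H^2(\Omega)^N$ solve $\sL\Lambda g(t)=0$ in $\Omega$ and
$\Lambda g(t)=bg(t)$ on $\Gamma$. The function
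\[
u(t)=S(t)u^0+\Lambda g(t)
-\int_0^tE(t-\tau)\big[(\partial_t^\alpha+\cC)\Lambda g\big](\tau)\,d\tau
\]
is continuous and exponentially bounded, and it satisfies \eqref{eq:lap}.
Uniqueness follows from the injectivity of $p^\alpha+L+\cC$ for large $p$.

Let $u^0=0$. Multiplying \eqref{eq:lap} by $P(p^\alpha)^{-1}f$ and using Green's
formula, we find
\[
(\widehat u(p),f)+\langle\widehat g(p),BP(p^\alpha)^{-1}f\rangle=0
\]
for large real $p$. Inverting the Laplace transform gives \eqref{eq:duality}.
\end{proof}

\section{Hidden eigenvalues}\label{sec:hidden}

In this section $X$ and $Y$ are complex Hilbert spaces, and the operator $A$ in
$X$ satisfies the following assumption.
\begin{enumerate}
\item[(A)] $A$ is normal and invertible, $A^{-1}\in\mathfrak S_q$ for some
$q<\infty$, and there is an integer $n\ge1$ such that $\mu^n>0$ for every
eigenvalue $\mu$ of $A$.
\end{enumerate}
If $K$ is bounded, then $A+K$ has compact resolvent, and its spectrum lies within
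the distance $\|K\|$ of that of $A$. Given $Q\in\cL(\D(A),Y)$, we call $\lambda$ a
\emph{hidden eigenvalue} of $(A+K,Q)$ if some $x\ne0$ satisfies
\[
(A+K)x=\lambda x,\qquad Qx=0.
\]
The first result is a form of Fattorini's criterion \cite{Fa}.

\begin{lem}\label{lem:fat}
Suppose that $(A+K,Q)$ has no hidden eigenvalue. If $h\in X$ and the meromorphic
function $\lambda\mapsto Q(A+K-\lambda)^{-1}h$ is constant, then $h=0$.
\end{lem}

\begin{proof}[\bf Proof]
At a pole of the $\D(A)$-valued function $(A+K-\lambda)^{-1}h$, the leading
Laurent coefficient would be an eigenvector annihilated by $Q$. So there are no
poles, and all the Riesz projections of $h$ vanish. Hence $h$ is orthogonal to the
root vectors of $A^*+K^*$, which are complete by Lemma \ref{lem:keldysh}.
\end{proof}

\begin{prop}\label{prop:escape}
Let $U\subset\C$ be a connected open set containing a half-plane
$\{\re s>\sigma_0\}$, $\sigma_0\ge0$. Let $K:U\to\cL(X)$ and
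$Q:U\to\cL(\D(A),Y)$ be holomorphic, and suppose that
\begin{equation}\label{eq:small}
\|K(s)\|\le C/\re s\qquad\text{for }\re s>\sigma_0.
\end{equation}
If $(A+K(s),Q(s))$ has a hidden eigenvalue for uncountably many $s\in U$, then
there are $s_l\in U$ with $\re s_l\to\infty$ and a bounded sequence $(\lambda_l)$
such that $\lambda_l$ is a hidden eigenvalue of $(A+K(s_l),Q(s_l))$.
\end{prop}

\begin{proof}[\bf Proof]
The operator $A+K(s)$ is invertible when $\re s$ is large. By the analytic
Fredholm theorem, it is invertible outside a closed discrete subset of $U$. We
remove this subset from $U$ and increase $\sigma_0$, which preserves the
hypotheses. Put
\[
\cH=\{(s,\lambda)\in U\times\C;\ \lambda\text{ is a hidden eigenvalue of }
(A+K(s),Q(s))\}.
\]
Then $\lambda\ne0$ on $\cH$, and the fibre of $\cH$ over each $s$ is closed and
discrete.

\noindent{\bf Step 1.} \emph{The set $\cH$ is analytic.}
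Write $T(s,\lambda)=A+K(s)-\lambda:\D(A)\to X$, and let $T_0$ be the value of this
Fredholm family at a given point of $U\times\C$. Decompose $\D(A)=X_0\oplus X_1$,
where $X_0=\ker T_0$ and $X_1$ is closed, and let $\pi$ be the orthogonal
projection onto the range of $T_0$. Near the given point, $\pi T|_{X_1}$ is an
isomorphism onto this range. Therefore the kernel of $\pi T$ is the image of the
injective map
\[
J=I-(\pi T|_{X_1})^{-1}\pi T:X_0\to\D(A),
\]
which depends holomorphically on $(s,\lambda)$. Locally, $\cH$ is the set where
$(TJ,QJ):X_0\to X\times Y$ is not injective. As $X_0$ has finite dimension, this
is the common zero set of a family of holomorphic minors. Thus $\cH$ is a closed
analytic subset of $U\times\C$. Its dimension is at most one because its fibres
are discrete.

Let $\cZ$ be the set of non-isolated points of $\cH$. It is closed in
$U\times\C$, and it is nonempty because $\cH$ is uncountable. By the local
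parametrization of analytic curves (see \cite{Ch}), through every point of $\cZ$
there passes a nonconstant holomorphic disc $t\mapsto(s(t),\lambda(t))$ contained
in $\cZ$. Since the fibres are discrete, $s(t)$ is nonconstant.

\noindent{\bf Step 2.} \emph{A maximum principle.}
Let $D\subset U$ be a closed disc such that $\cZ_D=\cZ\cap(D\times\C)$ is
nonempty. Let $\psi$ be pluriharmonic near $\cZ_D$, with $\psi\to-\infty$ as
$|\lambda|\to\infty$ in $\cZ_D$. We claim that $\psi$ attains its maximum over
$\cZ_D$ at a point with $s\in\partial D$.

The set of maximizers is compact and nonempty. Choose a maximizer for which $s$ is
farthest from the centre of $D$, and suppose that $s$ is an interior point. Along
the holomorphic disc of Step 1, $\psi$ is harmonic and has a local maximum, so it
is locally constant. Since $t\mapsto s(t)$ is an open map, there is a maximizer
farther from the centre. This contradiction proves the claim.

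\noindent{\bf Step 3.} \emph{The set $\cZ$ has points with arbitrarily large
$\re s$.}
We use the idea behind Vesentini's theorem on the spectral radius \cite{Ve}. Set
\[
\chi(s)=\max\{-\log|\lambda|;\ (s,\lambda)\in\cZ\}\in[-\infty,\infty),
\]
with $\max\emptyset=-\infty$. This function is upper semicontinuous because $\cZ$
is closed. Suppose that $\chi\le\re h$ on the boundary of a closed disc
$D\subset U$, where $h$ is a polynomial. Step 2, applied to
$\psi=-\log|\lambda|-\re h(s)$, shows that $\chi\le\re h$ in $D$. Hence $\chi$ is
subharmonic. It is not identically $-\infty$ and $U$ is connected, so it is finite
almost everywhere. This proves the assertion.

\noindent{\bf Step 4.} \emph{Construction of the sequence.}
If $(s,\lambda)\in\cZ$ and $\re s>\sigma_0$, then $|\lambda-\mu|\le C/\re s$ for
some eigenvalue $\mu$ of $A$. These eigenvalues are bounded away from zero and
satisfy $\mu^n>0$. Thus there are $\sigma_1>\sigma_0$ and $C_1>0$ such that
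\begin{equation}\label{eq:arg}
|\arg(\lambda^n)|\le C_1/\re s\le1
\qquad\text{if }(s,\lambda)\in\cZ,\ \re s\ge\sigma_1.
\end{equation}
Let $\ell(\lambda)$ be the principal logarithm of $\lambda^n$. It is holomorphic
where $\re\lambda^n>0$.

Take $(s',\lambda')\in\cZ$ with $\re s'\ge2\sigma_1$, and put
\[
r=\tfrac12\re s',\qquad\delta=C_1/r,\qquad D=\{|s-s'|\le r\},\qquad
\eta=(s-s')/r.
\]
By \eqref{eq:arg}, $|\im\ell(\lambda)|\le\delta$ on $\cZ_D$. The pluriharmonic
function
\[
\psi(s,\lambda)=\re\Big[32\delta^2\Big(\eta+\frac{\eta^2}2\Big)
-\big(\ell(\lambda)-\ell(\lambda')\big)^2\Big]
\]
vanishes at $(s',\lambda')$, and on $\cZ_D$ it satisfies
\[
\psi\le32\delta^2\re\Big(\eta+\frac{\eta^2}2\Big)+4\delta^2
-\big(n\log|\lambda/\lambda'|\big)^2.
\]
Step 2 provides $(s'',\lambda'')\in\cZ$ at which $|\eta|=1$ and $\psi\ge0$. Write
$\xi=\re\eta$ at this point. Then $\re(\eta+\eta^2/2)=\xi^2+\xi-1/2$, and so
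\[
\big(n\log|\lambda''/\lambda'|\big)^2\le32\delta^2\Big(\xi^2+\xi-\frac38\Big).
\]
The right-hand side is negative for $-1\le\xi\le1/4$, and it is at most
$52\delta^2$. Consequently $\xi>1/4$, and
\begin{equation}\label{eq:step}
\re s''\ge\frac98\re s',\qquad
\big|\log|\lambda''/\lambda'|\big|\le8\delta=\frac{16C_1}{\re s'}.
\end{equation}
We start from a point given by Step 3 and repeat this construction. By
\eqref{eq:step}, the resulting points $(s_l,\lambda_l)\in\cZ$ have geometrically
growing $\re s_l$, and $\sum_l\big|\log|\lambda_{l+1}/\lambda_l|\big|<\infty$.
Hence $(\lambda_l)$ is bounded.
\end{proof}

\section{Dual system}\label{sec:dual}

In the sense of Laplace transforms in $T-t$, the function $v(t)=W(T-t)f$ in
\eqref{eq:duality} solves
\[
\begin{cases}
\displaystyle D_t^{\alpha_j}v_j+\sL_jv_j+\sum_{k=1}^Nc_{kj}v_k=0
&\text{in}\quad\Omega\times(0,T),\\
v_j=0&\text{on}\quad\Gamma\times(0,T),\\
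I_{T-}^{1-\alpha_j}v_j(\cdot,T)=f_j&\text{in}\quad\Omega,
\end{cases}
\]
with the backward Riemann--Liouville derivative and integral as in \cite{Fu}. We
work directly with its transform $P(p^\alpha)^{-1}f$.

Let $\gamma$ be the norm of $\cC$ as an operator in $H$, and let
\[
\Pi=\{z\in\C^N;\ \re z_k>\gamma\text{ for all }k\}.
\]
For $J\subset\{1,\dots,N\}$, let $P_J(z)$ consist of the rows and columns of
$P(z)$ with indices in $J$. If $\sigma>0$ and $\re z_k\ge\gamma+\sigma$ for
$k\in J$, then $P_J(z)$ is invertible and
\begin{equation}\label{eq:PJ}
\|P_J(z)^{-1}\|\le\sigma^{-1},\qquad
\|L^{7/8}P_J(z)^{-1}\|\le\sigma^{-1/8}(1+\gamma/\sigma).
\end{equation}
This follows from a Neumann series and the bound
$\|L_k^\theta(z_k+L_k)^{-1}\|\le(\re z_k)^{\theta-1}$, $0\le\theta\le1$.

Fix an integer $q>d/2$. Since $P(z)=(I+(z+\cC^{\mathsf T})L^{-1})L$, Lemma
\ref{lem:det} and Riemann's extension theorem show that
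\[
F(z)={\det}_q\big(I+(z+\cC^{\mathsf T})L^{-1}\big)\,BP(z)^{-1}
\]
extends to an entire function on $\C^N$ with values in $\cL(H,L^2(\Gamma_0))$.
The determinant has no zero in $\Pi$. We expand
\[
F(z)=\sum_{k\in\N_0^N}F_kz^k,\qquad\N_0=\{0,1,2,\dots\}.
\]
The operators $F_k$ depend neither on $\alpha$ nor on $T$, and
$\sum_k\|F_k\|R^{|k|}<\infty$ for every $R>0$.

\begin{prop}\label{prop:crit}
For $\alpha\in(0,1]^N$, $T>0$ and $f\in H$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ is orthogonal to $\cR_T$;
\item[(ii)] $BP(p^\alpha)^{-1}f=0$ for all large real $p$;
\item[(iii)] $\sum_{k\cdot\alpha=\sigma}F_kf=0$ for every $\sigma\ge0$.
\end{enumerate}
\end{prop}

In particular, $\overline{\cR_T}$ is independent of $T$, and it depends on the
orders only through the integer relations that they satisfy.

\begin{prop}\label{prop:uc}
If $f\in H$ and $F_kf=0$ for all $k\in\N_0^N$, then $f_j=0$ for every accessible
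index $j$.
\end{prop}

\begin{proof}[\bf Proof of Proposition \ref{prop:crit}]
By \eqref{eq:duality}, (i) means that $BW(t)f=0$ for $0<t<T$. By analyticity this
is equivalent to $BW(t)f=0$ for all $t>0$, and hence to (ii). Setting
$p=e^\zeta$, we see that (ii) holds if and only if the entire function
\[
\zeta\mapsto F(e^{\alpha_1\zeta},\dots,e^{\alpha_N\zeta})f
=\sum_ke^{(k\cdot\alpha)\zeta}F_kf
\]
vanishes identically. Clearly (iii) implies this. Conversely, take $\zeta=i\theta$,
multiply by $e^{-i\sigma\theta}$, average over $-R<\theta<R$ and let
$R\to\infty$. The series converges absolutely, so we obtain (iii).
\end{proof}

The next lemma removes one component from the system.

\begin{lem}\label{lem:peel}
Let $j\in J\subset\{1,\dots,N\}$, let $Y$ be a Hilbert space, and let
$Q_k\in\cL(\D(L_k^{7/8}),Y)$ for $k\in J$. Suppose that $Q_j$ annihilates no
eigenfunction of $L_j+c_{jj}$. Let $f\in L^2(\Omega)^J$ and $v(z)=P_J(z)^{-1}f$.
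If
\[
\sum_{k\in J}Q_kv_k(z)=0\qquad\text{for all }z\in\Pi,
\]
then $f_j=0$ and $v_j(z)=0$ for all $z\in\Pi$.
\end{lem}

\begin{proof}[\bf Proof]
{\bf Step 1.}
A prime will denote the components with indices in $J'=J\setminus\{j\}$. If $J'$
is empty, the corresponding terms are zero. Define
\[
Gw=(c_{jk}w)_{k\in J'},\qquad\widetilde Gv'=\sum_{k\in J'}c_{kj}v_k,\qquad
Q'v'=\sum_{k\in J'}Q_kv_k.
\]
Fix $z^0\in\Pi$. For $\re s>0$ and $\re\lambda<0$, let $z\in\Pi$ be given by
$z_j=\gamma-\lambda$ and $z_k=z_k^0+s$ for $k\ne j$. Put $R(s)=P_{J'}(z)^{-1}$,
which is independent of $\lambda$. The equations with indices in $J'$ give
$v'=R(s)(f'-Gv_j)$. Substituting this in the $j$th equation and in the hypothesis,
we get
\begin{equation}\label{eq:schur}
(A+K(s)-\lambda)v_j=h(s),\qquad Q(s)v_j=-Q'R(s)f',
\end{equation}
where
\begin{align*}
A&=L_j+c_{jj}+\gamma,& K(s)&=-\widetilde GR(s)G,\\
h(s)&=f_j-\widetilde GR(s)f',& Q(s)&=Q_j-Q'R(s)G.
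\end{align*}
The operator $A+K(s)-\lambda$ is invertible for these $s$ and $\lambda$, being a
Schur complement of the invertible operator $P_J(z)$. The operator $A$ is positive
and self-adjoint, and it satisfies (A) with $n=1$. By \eqref{eq:PJ}, $K$ satisfies
\eqref{eq:small}, and $Q(s)\to Q_j$ in $\cL(\D(A),Y)$ as $\re s\to\infty$.

\noindent{\bf Step 2.}
We claim that $(A+K(s),Q(s))$ has a hidden eigenvalue for at most countably many
$s$ with $\re s>0$. Otherwise Proposition \ref{prop:escape} yields $s_l$ with
$\re s_l\to\infty$, bounded $\lambda_l$, and $x_l$ of norm one in $L^2(\Omega)$,
such that
\[
Ax_l=\lambda_lx_l-K(s_l)x_l,\qquad Q(s_l)x_l=0.
\]
Since $A^{-1}$ is compact, along a subsequence $\lambda_l$ converges and $x_l$
converges in $L^2(\Omega)$. By the equation, $x_l$ then converges in $\D(A)$. The
limit is an eigenfunction of $A$ annihilated by $Q_j$, contrary to the hypothesis.

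\noindent{\bf Step 3.}
By \eqref{eq:schur}, $Q(s)(A+K(s)-\lambda)^{-1}h(s)$ does not depend on $\lambda$.
Lemma \ref{lem:fat} and Step 2 give $h(s)=0$ outside a countable set, and hence for
all $s$ by continuity. Letting $s\to+\infty$, we obtain $f_j=0$. Moreover
$v_j(z)=0$ by \eqref{eq:schur}. Choosing $z_j=z_j^0$ and letting $s\to0$ gives
$v_j(z^0)=0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:uc}]
Put $v(z)=P(z)^{-1}f$. By hypothesis, $Bv(z)=0$ for $z\in\Pi$. Let $I$ be the set
of indices $i$ such that $f_i=0$ and $v_i\equiv0$ in $\Pi$, and let $J$ be its
complement. Then $(v_k(z))_{k\in J}=P_J(z)^{-1}(f_k)_{k\in J}$.

Suppose that $b_j\ne0$ for some $j\in J$. By Lemma \ref{lem:ell}(i), Lemma
\ref{lem:peel} applies with $Y=L^2(\Gamma_0)$ and $Q_k=b_k\partial_{\nu_k}$. It
gives $j\in I$, a contradiction. So $I$ contains all $j$ with $b_j\ne0$.

Next suppose that $c_{ji}\ne0$ for some $i\in I$ and $j\in J$. The $i$th equation
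of $P(z)v=f$ reduces to
\[
\sum_{k\in J}c_{ki}v_k(z)=0,\qquad z\in\Pi.
\]
By Lemma \ref{lem:ell}(ii), Lemma \ref{lem:peel} applies with $Y=L^2(\Omega)$ and
$Q_k$ the multiplication by $c_{ki}$. Again we get the contradiction $j\in I$.
It follows that every path stays in $I$.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $f$ be orthogonal to $\cR_T$. The numbers $k\cdot\alpha$, $k\in\N_0^N$, are
distinct, so Proposition \ref{prop:crit} gives $F_kf=0$ for every $k$. By
Proposition \ref{prop:uc}, $f_j=0$ for every accessible $j$.

Conversely, let $J$ be the set of indices that are not accessible, and suppose that
$f_i=0$ for $i\notin J$. For $k\in J$ and $i\notin J$ we have $b_k=0$ and
$c_{ki}=0$. Thus, for $z\in\Pi$, the vector $P(z)^{-1}f$ is the extension by zero of
$P_J(z)^{-1}(f_k)_{k\in J}$, and $B$ annihilates it. By Proposition
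\ref{prop:crit}, $f$ is orthogonal to $\cR_T$. We have identified the orthogonal
complement of $\cR_T$, and the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:height}]
Suppose that the assertion is false. For each $l\in\N$ there are then orders
$\alpha^l$ with no integer relation $k$ of size $0<|k|\le l$, and a unit vector
$f^l$ orthogonal to the corresponding reachable set, with $(u^1,f^l)\ge\eps$. A
subsequence of $(f^l)$ converges weakly to some $f$, and $(u^1,f)\ge\eps$.

Fix $k\in\N_0^N$. If $k'\ne k$ and $k'\cdot\alpha^l=k\cdot\alpha^l$, then
$|k'|>l-|k|$. Proposition \ref{prop:crit}(iii) therefore gives
\[
\|F_kf^l\|\le\sum_{|k'|>l-|k|}\|F_{k'}\|\longrightarrow0\qquad\text{as }l\to\infty.
\]
Hence $F_kf=0$ for every $k$. Proposition \ref{prop:uc} yields $f=0$, which is a
contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:generic}]
Let $P_\kappa$ and $B_\kappa$ be the operators $P$ and $B$ of the system with
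$\kappa_j\sL_j$ in place of $\sL_j$. In particular,
$B_\kappa v=\sum_jb_j\kappa_j\partial_{\nu_j}v_j|_{\Gamma_0}$. For a vector $m$ of
positive integers and $s\in\C\setminus\{0\}$, consider the problem
\begin{equation}\label{eq:pencil}
\begin{cases}
\displaystyle(\lambda^{m_j}+\kappa_jL_j)v_j+\sum_{k=1}^Ns^{-m_k}c_{kj}v_k=0,
\quad j=1,\dots,N,\\
B_\kappa v=0,
\end{cases}
\end{equation}
with unknowns $\lambda\in\C$ and $v\in\D(L)\setminus\{0\}$. Let $\cN_m$ be the set
of $\kappa$ for which it has a solution with $s=1$, and let
$\cN=\bigcup_m\cN_m$. Steps 1 and 2 prove controllability for $\kappa\notin\cN$.
Steps 3--5 prove that each $\cN_m$ has measure zero.

\noindent{\bf Step 1.} \emph{Linearization.}
We use a standard companion form. Put $S_j=(\kappa_jL_j)^{1/m_j}$ and
$X=\bigoplus_jL^2(\Omega)^{m_j}$, with elements $x=(x_{j,l})$, $0\le l<m_j$. For
$x_{j,l}\in\D(S_j)$, define
\[
(Ax)_{j,l}=S_jx_{j,l+1}\quad(l<m_j-1),\qquad(Ax)_{j,m_j-1}=-S_jx_{j,0}.
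\]
The $j$th block of $A$ is $S_j$ times a constant unitary matrix whose $m_j$th power
is $-I$. Hence $A$ satisfies (A) with $n=2m_1\cdots m_N$.

Let $(Vx)_j=S_j^{1-m_j}x_{j,0}$. Then $V$ is bounded from $X$ to $H$ and from
$\D(A)$ to $\D(L)$. Let $\iota:H\to X$ place $f_j$ in the position $(j,m_j-1)$ and
zero elsewhere, and set
\[
K(s)=-\iota\,\cC^{\mathsf T}\diag(s^{-m_1},\dots,s^{-m_N})V,\qquad Q=B_\kappa V.
\]
The equation $(\lambda-A-K(s))x=\iota f$ holds exactly when $v=Vx$ satisfies
$x_{j,l}=\lambda^lS_j^{m_j-1-l}v_j$ and
\[
(\lambda^{m_j}+\kappa_jL_j)v_j+\sum_ks^{-m_k}c_{kj}v_k=f_j,\qquad j=1,\dots,N.
\]
Thus the values $\lambda$ for which \eqref{eq:pencil} is solvable are the hidden
eigenvalues of $(A+K(s),Q)$. The function $K$ is holomorphic in
$U=\C\setminus\{0\}$ and satisfies \eqref{eq:small} with $\sigma_0=1$.

\noindent{\bf Step 2.} \emph{Controllability for $\kappa\notin\cN$.}
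Let $\alpha\in(0,1]^N$. The vectors which satisfy all the integer relations of
$\alpha$ form a subspace of $\R^N$ defined over $\mathbb{Q}$. It contains $\alpha$,
so it contains a rational vector with positive entries. Hence there is a vector $m$
of positive integers such that $k\cdot m=0$ whenever $k\in\Z^N$ and
$k\cdot\alpha=0$. On $\N_0^N$, each level set of $k\cdot m$ is a union of level
sets of $k\cdot\alpha$.

Let $f$ be orthogonal to the reachable set. Proposition \ref{prop:crit}(iii),
applied to the system with the constants $\kappa$, shows that
$F(\lambda^{m_1},\dots,\lambda^{m_N})f$ vanishes identically. For large positive
$\lambda$, we obtain
\[
Q(\lambda-A-K(1))^{-1}\iota f
=B_\kappa P_\kappa(\lambda^{m_1},\dots,\lambda^{m_N})^{-1}f=0.
\]
Since $\kappa\notin\cN_m$, Lemma \ref{lem:fat} gives $f=0$.

\noindent{\bf Step 3.} \emph{The limit of weak coupling.}
From now on $m$ is fixed. For almost every $\kappa$,
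\begin{equation}\label{eq:disjoint}
\text{the spectra of }S_1,\dots,S_N\text{ are pairwise disjoint.}
\end{equation}
Take such a $\kappa$, and suppose that \eqref{eq:pencil} has a solution for
uncountably many $s$. Proposition \ref{prop:escape} gives solutions
$(s_l,\lambda_l,v^l)$ with $\re s_l\to\infty$, $\lambda_l$ bounded and
$\|v^l\|_H=1$. As in the proof of Lemma \ref{lem:peel}, we may assume that
$\lambda_l\to\lambda_*$ and $v^l\to v^*\ne0$ in $\D(L)$. Then
$(\lambda_*^{m_i}+\kappa_iL_i)v_i^*=0$ for all $i$, and $B_\kappa v^*=0$.

By \eqref{eq:disjoint}, $v^*$ has exactly one nonzero component $v_j^*=\varphi$,
and
\begin{equation}\label{eq:root}
L_j\varphi=\mu\varphi,\qquad\lambda_*=\omega(\kappa_j\mu)^{1/m_j},\qquad
\omega^{m_j}=-1.
\end{equation}
Lemma \ref{lem:ell}(i) forces $b_j=0$. Thus $\mu$ is simple, and it determines
$\varphi$ up to a factor.

For $i\ne j$, the inverse $R_i(\lambda)=(\lambda^{m_i}+\kappa_iL_i)^{-1}$ exists
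near $\lambda_*$, and the $i$th equation of \eqref{eq:pencil} reads
$v_i=-R_i(\lambda)\sum_ks^{-m_k}c_{ki}v_k$. For large $|s|$ we solve these
equations in terms of $v_j$ by a Neumann series. The result is
\begin{equation}\label{eq:series}
B_\kappa v=\sum_{\mathbf i}s^{-w(\mathbf i)}\,T_{\mathbf i}(\lambda,\kappa)v_j.
\end{equation}
The sum runs over the paths $\mathbf i=(i_0,\dots,i_r)$ to $j$ with
$i_0,\dots,i_{r-1}\ne j$, and
\begin{align*}
w(\mathbf i)&=m_{i_1}+\dots+m_{i_r},\\
T_{\mathbf i}(\lambda,\kappa)&=(-1)^rb_{i_0}\kappa_{i_0}\,\partial_{\nu_{i_0}}
R_{i_0}(\lambda)c_{i_1i_0}R_{i_1}(\lambda)c_{i_2i_1}\cdots
R_{i_{r-1}}(\lambda)c_{ji_{r-1}},
\end{align*}
where the conormal derivative is restricted to $\Gamma_0$. Such paths exist
because $j$ is accessible. Let $w_0$ be their least weight $w(\mathbf i)$, and call
a path of weight $w_0$ minimal. The series \eqref{eq:series} is a convergent power
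series in $1/s$ with coefficients in $\cL(L^2(\Omega),L^2(\Gamma_0))$, uniformly
for $\lambda$ near $\lambda_*$. Multiplying $B_\kappa v^l=0$ by $s_l^{w_0}$ and
passing to the limit, we get
\begin{equation}\label{eq:Psi}
\Psi_{j,\mu,\omega}(\kappa):=
\sum_{\mathbf i\text{ minimal}}T_{\mathbf i}(\lambda_*,\kappa)\varphi=0.
\end{equation}

\noindent{\bf Step 4.} \emph{Equation \eqref{eq:Psi} holds only on a null set.}
Fix $j$, $\mu$, $\omega$, $\varphi$ and $\kappa_j>0$. This fixes $\lambda_*\ne0$ by
\eqref{eq:root}. As a function of the other $\kappa_i$, $\Psi_{j,\mu,\omega}$ is
holomorphic on the product of the connected open sets
\[
\C\setminus\big(\{0\}\cup\{-\lambda_*^{m_i}/\mu';\ \mu'\text{ is an eigenvalue of }
L_i\}\big),\qquad i\ne j.
\]
We show that it does not vanish identically.

Fix a minimal path $\mathbf i=(i_0,\dots,i_r)$. We claim that no other minimal path
contains all of $i_0,\dots,i_{r-1}$. A minimal path has no repeated index, and only
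its first index $i$ has $b_i\ne0$, since otherwise it could be shortened. So a
minimal path containing these indices starts at $i_0$. Its weight is $w_0$, so it
contains no index outside $\mathbf i$. Finally, two minimal paths reach a common
index with the same accumulated weight, since otherwise splicing them would give a
lighter path. The accumulated weight is strictly increasing, so the indices occur in
the same order. This proves the claim.

The residue of $R_i(\lambda_*)$ at $\kappa_i=-\lambda_*^{m_i}/\mu'$ is $1/\mu'$
times the corresponding eigenprojection of $L_i$. Take one residue of
$\Psi_{j,\mu,\omega}$ in each of the variables
$\kappa_{i_0},\dots,\kappa_{i_{r-1}}$. By the claim, only $\mathbf i$ contributes,
and we obtain a nonzero multiple of
\begin{equation}\label{eq:res}
\partial_{\nu_{i_0}}\big(\pi_0\,c_{i_1i_0}\,\pi_1\,c_{i_2i_1}\cdots
\pi_{r-1}\,c_{ji_{r-1}}\varphi\big)\big|_{\Gamma_0}.
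\end{equation}
Here $\pi_l$ is an eigenprojection of $L_{i_l}$ which we are free to choose. By
Lemma \ref{lem:ell}(ii), $c_{ji_{r-1}}\varphi\ne0$. We can therefore choose
$\pi_{r-1}$ so that $\pi_{r-1}c_{ji_{r-1}}\varphi$ is nonzero, and hence is an
eigenfunction. We choose $\pi_{r-2},\dots,\pi_0$ successively in the same way. Then
\eqref{eq:res} is nonzero by Lemma \ref{lem:ell}(i).

Thus $\Psi_{j,\mu,\omega}$ is not identically zero, and its real zeros form a null
set in the variables $(\kappa_i)_{i\ne j}$. We integrate in $\kappa_j$ and take the
union over the countably many triples $(j,\mu,\omega)$. Together with Step 3, this
shows that for almost every $\kappa$, problem \eqref{eq:pencil} has a solution for
at most countably many $s$.

\noindent{\bf Step 5.} \emph{Conclusion.}
By compactness of $L^{-1}$, the set of $\kappa$ for which \eqref{eq:pencil} has a
solution with $s=1$ and $|\lambda|\le R$ is closed in $(0,\infty)^N$. Hence $\cN_m$
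is a Borel set. For $s>0$ put
$\kappa(s)=(s^{m_1}\kappa_1,\dots,s^{m_N}\kappa_N)$. The substitution
$(\lambda,v_j)\mapsto(s\lambda,s^{-m_j}v_j)$ shows that \eqref{eq:pencil} has a
solution for $(\kappa,s)$ exactly when $\kappa(s)\in\cN_m$. By Step 4 and Fubini's
theorem, there is $s>0$ such that $\{\kappa;\ \kappa(s)\in\cN_m\}$ has measure zero.
Since $\kappa\mapsto\kappa(s)$ is a linear bijection of $(0,\infty)^N$, the set
$\cN_m$ has measure zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:counter}]
Let $\varphi>0$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue
$\mu$. In each case we find $f\ne0$ satisfying Proposition \ref{prop:crit}(ii).

(a) Choose a real $\chi\in C_0^\infty(\Omega)\setminus\{0\}$, and put
\[
c_{21}=\frac{(\Delta^m+\mu)\chi}{\varphi},\qquad c_{11}=c_{12}=c_{22}=0.
\]
Then $c_{21}\in C_0^\infty(\Omega)$, and the Fourier transform shows that
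$c_{21}\ne0$. With $w=p^{\alpha_1}$ we have $p^{\alpha_2}=w^m$. Define
\[
v_1=\frac1{w^m+\mu}\sum_{l=0}^{m-1}w^{m-1-l}\Delta^l\chi,\qquad
v_2=\frac{\varphi}{w^m+\mu}.
\]
Then $(w^m-\Delta)v_2=\varphi$ and
\[
(w-\Delta)v_1+c_{21}v_2=\frac{(w^m-\Delta^m)\chi+(\Delta^m+\mu)\chi}{w^m+\mu}=\chi.
\]
So $v=P(p^\alpha)^{-1}f$ with $f=(\chi,\varphi)$. Since $v_1$ has compact support
in $\Omega$, we have $Bv=0$.

(b) Put $c_{jj}=-\mu$ for all $j$ and $c_{j+1,j}=-1$ for $1\le j\le N-2$, and let
the other entries vanish. Every index is accessible. Take $f_{N-1}=\varphi$,
$f_N=-\varphi$ and $f_j=0$ otherwise. For $z\in\Pi$, the vector $v=P(z)^{-1}f$ is
given by
\[
v_j=\frac{\varphi}{z_j\cdots z_{N-1}}\quad(j\le N-1),\qquad v_N=-\frac{\varphi}{z_N}.
\]
If $z=p^\alpha$, then $z_N=z_1\cdots z_{N-1}$. Hence $v_1+v_N=0$ and $Bv=0$.
\end{proof}

\appendix
\section{Classical results used in the proofs}

\begin{lem}\label{lem:ell}
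Let $c\in L^\infty(\Omega)$ be real, and let $\varphi$ be an eigenfunction of
$L_j+c$. Then
\begin{enumerate}
\item[(i)] $\partial_{\nu_j}\varphi$ does not vanish identically on $\Gamma_0$;
\item[(ii)] $\varphi\ne0$ almost everywhere in $\Omega$.
\end{enumerate}
\end{lem}

Both statements follow from strong unique continuation for second order elliptic
operators with real Lipschitz principal coefficients and bounded lower order
coefficients \cite[Section 17.2]{Ho}. If (i) failed, we could extend the
coefficients across a small part of $\Gamma_0$ and extend $\varphi$ there by zero.
This would give a nonzero solution vanishing on an open set. If (ii) failed,
$\varphi$ would have a zero of infinite order by de Figueiredo and Gossez
\cite{FG}.

\begin{lem}[{\cite[Section XI.9]{DS}}]\label{lem:det}
Let $q$ be a positive integer. The regularized determinant $\det_q(I+K)$ is
holomorphic in $K\in\mathfrak S_q$, and it is nonzero exactly when $I+K$ is
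invertible. Where it is defined, the operator $\det_q(I+K)\,(I+K)^{-1}$ is bounded
uniformly on bounded subsets of $\mathfrak S_q$.
\end{lem}

\begin{lem}[{Keldysh's theorem, \cite[\S4]{Ma}}]\label{lem:keldysh}
Let $A$ be a normal operator in a Hilbert space whose spectrum lies on finitely many
rays from the origin and whose resolvent belongs to $\mathfrak S_q$ for some
$q<\infty$. If $K$ is bounded, then $A+K$ has compact resolvent, and its root
vectors span a dense subspace.
\end{lem}

\end{document}
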